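# How Short Can an Unbiased Set-Estimator Be?

Claude

*Autonomous unpublished manuscript*

### Sharp Widths and Confidence Intervals for Average Effects of Multivalued Treatments in Fine Strata Under Limited Overlap

**Abstract.** Karapakula (2023) calls an interval an unbiased set-estimator if its expected endpoints bracket the parameter, and constructs one by Finite-Sample Stable Probability Weighting (FPW). I determine how short such an interval can be for an average effect over $K$ strata of size $N$, with unknown propensity scores and unrestricted heterogeneity. For a binary treatment in one stratum, FPW cannot be improved. With many strata it can, even though the strata share no parameters. I find the exact minimax width for every fixed $N$ as $K\to\infty$. When $N$ also grows and the propensity scores have power-law tails, I find the shortest expected width, including its constant, among all unbiased set-estimators. It falls from the width of FPW to the order of its square, and it reaches this floor at $K\approx 2^N$. Root-mean-square width and the length of honest confidence intervals follow a different law, which reaches the floor only at $K\approx 4^N$. An explicit interval, valid in finite samples and free of tuning parameters, attains the second law.

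## 1. Introduction

Fine stratification makes unconfoundedness more credible, but it also produces empty cells. When overlap is limited, many strata contain no unit in one of the treatment states, and no point-estimator of the average effect is unbiased. Karapakula (2023, Definition 5.1) therefore asks only for statistics $\widehat\theta_l\le\widehat\theta_u$ with $\mathbb E[\widehat\theta_l]\le\theta\le\mathbb E[\widehat\theta_u]$. When every stratum has its own mean responses, the resulting FPW set-estimator uses the subsample mean in each occupied cell and worst-case bounds in each empty one.¹ Since the whole parameter space is also unbiased in this sense, the definition calls for a counterpart of minimum variance. How short can an unbiased set-estimator be?

In this paper, I answer that question for $K$ strata of size $N$ and outcomes in $[0,1]$. Suppose that the fraction of strata with a propensity score below $x$, summed over the treatments being compared, behaves like $\Omega x^\gamma$ as $x\downarrow0$. Let

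$$I(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t),\qquad 0\le t\le 1 .$$

Under a regularity condition, Theorem 4.1 gives the following asymptotic equivalents as $N\to\infty$, for any fixed $\delta>0$.

| Number of strata | Shortest expected width |
|---|---|
| $K=o(N^\gamma)$ | $\Omega\,\Gamma(\gamma+1)\,N^{-\gamma}$, attained by FPW |
| $K\ge N^{\gamma+\delta}$ and $\log K=o(N)$ | $\Omega\,\Gamma(\gamma+1)^2\,\big[2/\{N\log(K/N^\gamma)\}\big]^{\gamma}$ |
| $\log K\sim N I(t)$, with $0<t<1$ | $\Omega\,\Gamma(\gamma+1)^2\,\{2/(tN)\}^{2\gamma}$ |
| $K\ge 2^N$ | $\Omega\,\Gamma(\gamma+1)^2\,(2/N)^{2\gamma}$ |

FPW stays in the first row however many strata there are. The lower bounds cover all set-estimators, including those that are nonlinear in the outcomes or not additive across strata. They hold at each data-generating process in the model, not only in the worst case. For root-mean-square width and for confidence intervals, $\log(K/N^\gamma)$ must be halved, which moves the last threshold to $4^N$.

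The closest earlier work is that of Lee and Weidner (2026), who bound treatment effects by replacing the inverse propensity score with a polynomial that can be estimated without bias within a stratum. I take this idea from them. They characterize the undominated bounds of second order, and their higher-order bounds are designed to be tight near a reference propensity score. With uniformly distributed scores and a common reference value, those bounds have width of order at least $1/N$, whereas the optimum is of order $1/N^2$ (Example 3.1).²

A second related literature concerns binomial mixtures and large alphabets. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) obtain the rates $1/N$ and $1/\sqrt{N\log K}$ for estimating a mixing distribution in Wasserstein distance. Lee and Kennedy (2026) treat smooth mixing densities. For the average treatment effect with a discrete covariate and strict overlap, Zeng et al. (2024) prove a lower bound in the style of Wu and Yang (2019), and Tan and Syrgkanis (2026) report a matching upper bound. I use the same duality between polynomial approximation and moment matching. These results give rates up to constants, so they cannot separate the two laws above or locate their thresholds. To my knowledge, the sharp widths and both thresholds are new.

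Section 2 states the setup. Section 3 constructs the set-estimators and solves the problem for fixed $N$. Section 4 proves the main theorem, and Section 5 treats confidence intervals.

¹ Bounds of this form go back to Manski (1990) and, for panel data, Chernozhukov et al. (2013).

² Moment problems and polynomial approximation are also used to bound average effects in fixed-effects logit models; see Davezies, D'Haultfœuille, and Laage (2021).

## 2. Stratified Observational Setup and Parameters of Interest

Let $\mathbb W$ be a finite set of at least two treatment states. The *type* of a stratum is $\xi=(\lambda,F)$. Here $\lambda=(\lambda_w)_{w\in\mathbb W}$ is a probability vector, and $F=(F_w)_{w\in\mathbb W}$ consists of distributions on $[0,1]$ with means $\mu_w$.

**Assumption 2.1 (Unconfoundedness and Population Overlap in Fine Strata).** There are $K$ strata of $N$ units each. Given their unknown types $\boldsymbol\xi=(\xi_1,\dots,\xi_K)$, all units are independent. A unit in stratum $k$ receives treatment $w$ with probability $\lambda_{w,k}>0$, and its observed outcome then has distribution $F_{w,k}$.

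Fix a nonzero vector $(\kappa_w)_{w\in\mathbb W}$. The parameter of interest is the average contrast

$$\theta=\frac1K\sum_{k=1}^K\sum_{w}\kappa_w\,\mu_{w,k}.$$

For $\mathbb W=\{0,1\}$ and $\kappa=(-1,1)$, this is the average treatment effect (ATE) over the sampled strata. Let $J_{w,k}$ be the number of units of stratum $k$ in state $w$. Let $\bar Y_{w,k}$ be their mean outcome, set to $1/2$ if $J_{w,k}=0$.

**Definition 2.1 (Unbiased Set-Estimators and Honest Intervals).** A pair of integrable statistics $\widehat\theta_l\le\widehat\theta_u$ is an *unbiased set-estimator* if $\mathbb E_{\boldsymbol\xi}[\widehat\theta_l]\le\theta\le\mathbb E_{\boldsymbol\xi}[\widehat\theta_u]$ for every $\boldsymbol\xi$ allowed by Assumption 2.1. Its *width* is $V=\widehat\theta_u-\widehat\theta_l$. A possibly randomized interval $\mathcal C$, of length $|\mathcal C|$, is *honest* if $\mathbb P_{\boldsymbol\xi}\{\theta\in\mathcal C\}\ge1-\alpha$ for every such $\boldsymbol\xi$.

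Validity is thus required for every fixed design. To compare valid procedures, I draw the types independently from a distribution $P$ and write $\mathbb E_P$ for the resulting expectation.

**Definition 2.2 (Shortest Width).** For $p\in\{1,2\}$, let $\mathcal L_p(P)$ be the infimum of $(\mathbb E_P[V^p])^{1/p}$ over all unbiased set-estimators.

Although Assumption 2.1 excludes zero propensity scores, they drive all the lower bounds. From now on, a type may lie on the boundary of the simplex. Define

$$\Delta(\boldsymbol\xi)=\frac1K\sum_{k}\sum_w|\kappa_w|\,\mathbb I\{\lambda_{w,k}=0\}.$$

**Lemma 2.1 (Boundary Types).** Unbiasedness and honesty extend to boundary types. Moreover, for all $\boldsymbol\xi$ and $v>0$, unbiased set-estimators and honest intervals satisfy

$$\mathbb E_{\boldsymbol\xi}[V]\ge\Delta(\boldsymbol\xi),\qquad \mathbb E_{\boldsymbol\xi}[\min\{|\mathcal C|,v\}]\ge(1-\alpha)\min\{\Delta(\boldsymbol\xi),v\}.$$

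*Proof.* Fix the outcome distributions. Conditioning on the treatments shows that expectations and coverage probabilities are polynomials in the propensity scores, while $\theta$ does not depend on them. Continuity gives the first claim.

Changing those $F_{w,k}$ for which $\lambda_{w,k}=0$ leaves the law of the data unchanged and moves $\theta$ over an interval of length $\Delta(\boldsymbol\xi)$. This gives the first inequality. For the second, follow Pratt (1961) and integrate the coverage probability over a subinterval of length $\min\{\Delta(\boldsymbol\xi),v\}$. ∎

## 3. Polynomial Alternatives to Finite-Sample Stable Probability Weighting

Let $B_j(x)=\binom Njx^j(1-x)^{N-j}$. Every polynomial $q$ of degree at most $N$ has a unique expansion $q=\sum_{j=0}^Nc(j)B_j$, and the $c(j)$ are its *Bernstein coefficients*. Call $q$ a *width polynomial* if $q(0)=1$ and $q\ge0$ on $[0,1]$.

**Definition 3.1 (PPW: Polynomial Probability Weighting).** Given width polynomials $q_w$ of degree at most $N$, with Bernstein coefficients $c_w$, let

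$$\widehat\theta_q=\frac1K\sum_k\sum_w\kappa_w\Big[\tfrac12+\{1-c_w(J_{w,k})\}\big(\bar Y_{w,k}-\tfrac12\big)\Big].$$

Also let

$$Z_k=\sum_w|\kappa_w|\,c_w(J_{w,k}),\qquad S_k=\sum_w|\kappa_w|\,|c_w(J_{w,k})|,\qquad M=\sum_w|\kappa_w|\max_j|c_w(j)|.$$

Write $z_k=\mathbb E_{\boldsymbol\xi}[Z_k]=\sum_w|\kappa_w|q_w(\lambda_{w,k})\in[0,M]$, and let $\bar Z$ and $\bar z$ be averages over strata. Since $c_w(0)=1$, the bracket in Definition 3.1 has mean $\mu_{w,k}-q_w(\lambda_{w,k})(\mu_{w,k}-\frac12)$. Hence $|\mathbb E_{\boldsymbol\xi}[\widehat\theta_q]-\theta|\le\bar z/2$, and so

$$\widehat\theta_q\pm V/2\ \text{ is unbiased whenever }V\ge0\text{ and }\mathbb E_{\boldsymbol\xi}[V]\ge\bar z\text{ for all }\boldsymbol\xi.\tag{3.1}$$

The choice $q_w(x)=(1-x)^N$ has $c_w(j)=\mathbb I\{j=0\}$. With $V=\bar Z$, it gives the average of the single-stratum sets of Karapakula (2023, Theorems 5.2 and 5.3). This is what I call FPW.

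Any width polynomial that is somewhere smaller than $(1-x)^N$ has a negative coefficient, so the endpoints $\widehat\theta_q\pm\bar Z/2$ may cross. Using $V=\max\{\bar Z,0\}$ repairs this at a cost of at most $M/\sqrt K$. The next construction costs only order $M/K$, and this difference is the source of the two thresholds. Its product form is familiar from betting martingales (Waudby-Smith and Ramdas, 2024).

**Proposition 3.1 (Ordering the Endpoints by a Product).** Fix $z^*\ge0$. Put $t=1/(Kz^*+M)$, $\tau=\log(1+tM)/M$, and

$$V_q=\frac1{eK\tau}\prod_{k=1}^K(1+tZ_k).$$

Then $\widehat\theta_q\pm V_q/2$ is an unbiased set-estimator. If $z^*=\mathbb E_P[Z_1]$, then $\mathbb E_P[V_q]\le z^*+3M/(2K)$.

*Proof.* Each factor is nonnegative because $tM\le1$. Concavity gives $\log(1+tz)\ge\tau z$ on $[0,M]$. By independence and the inequality $e^y\ge ey$,

$$\mathbb E_{\boldsymbol\xi}[V_q]=\frac{\prod_k(1+tz_k)}{eK\tau}\ge\frac{e^{K\tau\bar z}}{eK\tau}\ge\bar z .$$

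Thus (3.1) applies. If $z^*=\mathbb E_P[Z_1]$, then $\mathbb E_P[V_q]=(1+tz^*)^K/(eK\tau)\le1/(K\tau)$. Finally, $\log(1+y)\ge2y/(2+y)$ gives $1/\tau\le1/t+M/2$. ∎

For a distribution $G$ on $[0,1]$, let $\Lambda_d(G)$ be the infimum of $\int q\,dG$ over width polynomials of degree at most $d$. This is a Christoffel function at an endpoint, and the following facts about it are classical (Karlin and Studden, 1966; Szegő, 1975). I write $\mathrm B$ for the beta function and $P_m^{(\cdot,\cdot)}$ for the Jacobi polynomials.

**Lemma 3.1 (Largest Atom Compatible With Given Moments).**

(a) Some distribution $Q$ on $[0,1]$ has the same first $d$ moments as $G$ and satisfies $Q\{0\}\ge\Lambda_d(G)$.

(b) If $G$ is $\mathrm{Beta}(a,a')$, then

$$\Lambda_{2m}(G)=\frac{\Gamma(a)\Gamma(a+1)}{\mathrm B(a,a')}\cdot\frac{m!\,\Gamma(m+a')}{\Gamma(m+a+a')\,\Gamma(m+a+1)},$$

and the last fraction is asymptotic to $m^{-2a}$. The infimum is attained by the square of $P_m^{(a,a'-1)}(1-2x)/P_m^{(a,a'-1)}(1)$.

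*Proof.* The functional $q\mapsto\int q\,dG-\Lambda_d(G)q(0)$ is nonnegative on polynomials of degree at most $d$ that are nonnegative on $[0,1]$. By the Riesz extension and representation theorems, it is integration against a nonnegative measure on $[0,1]$. Adding mass $\Lambda_d(G)$ at zero proves (a).

By Lukács' theorem (Szegő, 1975, Theorem 1.21.1), a width polynomial of degree at most $2m$ equals $A^2+x(1-x)\tilde A^2$ with $\deg A\le m$. It therefore suffices to minimize $\int A^2dG$ subject to $A(0)=1$. The solution is the normalized reproducing kernel at zero. Its form and value are given in Szegő (1975, Theorem 3.1.3 and Section 4.5), which yields (b). ∎

**Theorem 3.1 (Shortest Width for a Fixed Stratum Size).** Let $\theta$ be the ATE, and fix $N\geq 1$.

(a) If $K=1$, every unbiased set-estimator satisfies $\mathbb E_\xi[V]\ge\lambda_0^N+\lambda_1^N$ at every $\xi$. FPW attains equality.

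(b) Let $G_1$ be any distribution on $(0,1)$, and let $G_0$ be its image under $x\mapsto1-x$. Let $\mathcal P$ contain all $P$ under which $\lambda_1\sim G_1$. Then, for every $K$,

$$\sup_{P\in\mathcal P}\mathcal L_1(P)\ge\Lambda_N(G_0)+\Lambda_N(G_1),$$

and the left side converges to the right side as $K\to\infty$.

*Proof.* For fixed $F$, we have $\mathbb E_\xi[V]=\sum_jv_jB_j(\lambda_1)$, where $v_j\ge0$ is the mean of $V$ given $j$ treated units. Lemma 2.1 gives $v_0\ge1$ and $v_N\ge1$, proving (a).

For (b), let all outcomes be zero. The argument of Lemma 2.1 gives $\mathbb E_{\boldsymbol\xi}[\widehat\theta_u]\ge K^{-1}\#\{k:\lambda_{1,k}=0\}$. The left side has degree at most $N$ in each $\lambda_{1,k}$. Its average is therefore unchanged when $G_1$ is replaced by the distribution $Q$ of Lemma 3.1(a). Thus $\mathbb E_P[\widehat\theta_u]\ge\Lambda_N(G_1)$, and likewise $\mathbb E_P[\widehat\theta_l]\le-\Lambda_N(G_0)$.

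For the limit, apply Proposition 3.1 to fixed $q_0,q_1$ whose integrals are arbitrarily close to the two infima. ∎

**Example 3.1 (Uniform Propensity Scores).** Let $G_1$ be uniform and $N$ even. The limit in Theorem 3.1(b) is $8/(N+2)^2$, while FPW has expected width $2/(N+1)$. For $N=10$, these are $0.056$ and $0.182$. Placing all roots at a reference value $p_*$, as Lee and Weidner (2026) do, gives $q(x)=(1-x/p_*)^N$. Its integral is $p_*[1+(1/p_*-1)^{N+1}]/(N+1)\ge 1/(2N+2)$, so the ATE bounds have expected width at least $1/(N+1)$ for every $p_*$.

## 4. Shortest Unbiased Set-Estimators Under Limited Overlap

The optimal polynomials in Theorem 3.1 can have enormous Bernstein coefficients, so a finite number of strata may support only a lower degree. I now determine that degree, for general contrasts of multivalued treatments.

### 4.1 Limited Overlap and the Effective Degree

**Assumption 4.1 (Power-Law Limited Overlap).** The distribution $P$ does not vary with $N$ or $K$. It has a density $h(\lambda,F)$ with respect to $R\otimes\Pi$, where $R$ is Dirichlet with parameters $a_w>0$ and $\Pi$ is any distribution for $F$. For some $H$, we have $1/H\le h\le H$. The functions $h(\cdot,F)$ are equicontinuous on the closed simplex.

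This allows propensity scores and outcome distributions to be dependent, provided that the latter do not reveal the former. It is used only to evaluate widths, never for validity.

Let $\gamma=\min\{a_w:\kappa_w\ne0\}$, $\mathbb W_*=\{w:\kappa_w\neq0,\ a_w=\gamma\}$, and $b=\sum_wa_w-\gamma$. For each $w$, write $\lambda=\lambda^w(x,u)$, where $\lambda_w=x$ and the remaining coordinates are $(1-x)u$. Under $R$, the variables $x$ and $u$ are independent. Call their laws $R_w$ and $U_w$. Each $R_w$ is a beta distribution, and for $w\in\mathbb W_*$ it equals $R_*=\mathrm{Beta}(\gamma,b)$.

With $h_w=\iint h(\lambda^w(0,u),F)\,dU_w\,d\Pi$, define

$$\Omega=\frac{\sum_{w\in\mathbb W_*}|\kappa_w|h_w}{\gamma\,\mathrm B(\gamma,b)},\qquad\Psi(d)=\Omega\,\Gamma(\gamma+1)^2\Big(\frac2d\Big)^{2\gamma}.$$

If $f_w$ is the density of $\lambda_w$ under $P$, dominated convergence gives

$$\sum_w|\kappa_w|f_w(x)\sim\gamma\,\Omega\,x^{\gamma-1}\quad\text{as }x\downarrow0.\tag{4.1}$$

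In particular, FPW has expected width asymptotic to $\Omega\,\Gamma(\gamma+1)N^{-\gamma}$. The expected number of relevant empty cells is thus of order $K/N^\gamma$.

**Definition 4.1 (Effective Degree).** For $K>N^\gamma$, let $L=\log(K/N^\gamma)$ and

$$D_p=\max\{d\in[0,N]:\ p\,N\,I(d/N)\le L\},\qquad p\in\{1,2\}.$$

Unless stated otherwise, limits are taken as $N\to\infty$ with $K\ge N^{\gamma+\delta}$ for a fixed $\delta>0$. Constants $C$ do not depend on $N$ or $K$. With $\delta_0=\delta/(\gamma+\delta)$, we have $\delta_0\log K\le L\le\log K$ and $N\le K^{1/\gamma}$.

The expansion $I(t)=\sum_{i\ge1}t^{2i}/\{2i(2i-1)\}$ gives $t^2/2\le I(t)\le t^2$, and also $I(st)\le sI(t)$ for $0\le s\le1$. Consequently,

$$D_p^2/N\to\infty,\qquad D_p^2\le2NL,\qquad K\Psi(D_p)\ge e^L/(CL^\gamma).\tag{4.2}$$

The function $I$ enters through the following inequality, valid for $t\in[0,1]$ and $\eta\ge0$:

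$$t\eta-\log\cosh\eta\le I(t)-\tfrac12(t-\tanh\eta)^2,\quad\text{with equality if }\tanh\eta=t.\tag{4.3}$$

Indeed, $I(t)$ minus the left side is the Kullback–Leibler divergence between Bernoulli laws with means $(1+t)/2$ and $(1+\tanh\eta)/2$. So (4.3) is Pinsker's inequality.

### 4.2 The Stability of Polynomial Weights

If $x$ is complex and $1-2x=\cos(\vartheta\pm\mathrm i\eta)$ with $\vartheta$ real and $\eta\ge0$, then $|x|+|1-x|=\cosh\eta$. Bernstein's inequality states that, at such a point, $|q(x)|\le e^{d\eta}\max_{[0,1]}|q|$ for every polynomial $q$ of degree at most $d$.

**Lemma 4.1 (Size of Bernstein Coefficients).** Let $q$ be a real polynomial of degree at most $d\le N$, with $|q|\le1$ on $[0,1]$ and Bernstein coefficients $c$.

(a) $\max_j|c(j)|\le2(1+d/\sqrt N)\,e^{NI(d/N)}$.

(b) If $x\sim\mathrm{Beta}(a,a')$ and $J\mid x\sim\mathrm{Binomial}(N,x)$, then $\mathbb E[c(J)^2]\le e^{a+a'}e^{2NI(d/N)}\,\mathbb E[q(x)^2]$.

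*Proof.* (a) Since $c(0)=q(0)$ and $c(N)=q(1)$, suppose $0<j<N$. Put $y=j/N$, $t=d/N$, and $\beta=1-y+ye^{\mathrm i\vartheta}$. Expanding $q$ in the Bernstein basis gives

$$c(j)B_j(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\beta^N\,q\big(ye^{\mathrm i\vartheta}/\beta\big)\,e^{-\mathrm ij\vartheta}\,d\vartheta .$$

The point $x=ye^{\mathrm i\vartheta}/\beta$ has $\cosh\eta=1/|\beta|$. Hence

$$\tanh\eta=2\sqrt{y(1-y)}\,|\sin(\vartheta/2)|\ge s:=2\sqrt{y(1-y)}\,|\vartheta|/\pi.$$

By Bernstein's inequality and (4.3), the integrand has modulus at most $e^{NI(t)}e^{-N(s-t)_+^2/2}$. Changing variables to $s$ yields

$$|c(j)|B_j(y)\le e^{NI(t)}\,\frac{t+\sqrt{\pi/(2N)}}{2\sqrt{y(1-y)}}.$$

Now use $B_j(y)\ge\{8Ny(1-y)\}^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1).

(b) The operator $Tf(j)=\mathbb E[\,\mathbb E[f(J)\mid x]\mid J=j]$ is self-adjoint with respect to the law of $J$, and $\mathbb E[c(J)\,Tc(J)]=\mathbb E[q(x)^2]$. Using falling and rising factorials,

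$$\mathbb E[J^{\underline k}\mid x]=N^{\underline k}x^k,\qquad \mathbb E[x^k\mid J=j]=\frac{(j+a)^{\overline k}}{(N+a+a')^{\overline k}}.$$

The first identity shows that $c$ is a polynomial in $j$ of degree at most $d$. Together, they show that $T$ is triangular on such polynomials, with decreasing eigenvalues $N^{\underline k}/(N+a+a')^{\overline k}$ for $0\le k\le d$. The reciprocal of the smallest one is

$$\prod_{i=0}^{d-1}\frac{N+a+a'+i}{N-i}\le e^{a+a'}\exp\Big\{\int_0^d\log\frac{N+y}{N-y}\,dy\Big\}=e^{a+a'}e^{2NI(d/N)}.\qquad∎$$

**Remark 4.1.** The eigenvalues in (b) are known (Diaconis, Khare, and Saloff-Coste, 2008). Part (a) improves both the exponent and the order of the prefactor in the bound $(N+1)e^{d^2/N}$ that Vinayak et al. (2019, Lemma 4.4) prove for Chebyshev polynomials.

For $s>0$ and an integer $m\geq0$, define

$$A_{s,m}(x)=\frac{P_m^{(s,0)}(1-2x)}{P_m^{(s,0)}(1)},\qquad q_{s,m}(x)=(1-x)^{\lceil\sqrt m\rceil}A_{s,m}(x)^2 .$$

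We have $|A_{s,m}|\le1$ on $[0,1]$ (Szegő, 1975, Theorem 7.32.1). Thus $q_{s,m}$ is a width polynomial bounded by one.

**Lemma 4.2 (Weights of Nearly Effective Degree).** Suppose Assumption 4.1 holds, and fix $p\in\{1,2\}$ and $\varepsilon\in(0,1)$. Let $s\in(\gamma-1/N,\gamma]$, and let $m$ be the largest integer with $\deg q_{s,m}\le(1-\varepsilon)D_p$. Use $q_{s,m}$ for every treatment state. Then, for large $N$,

$$\mathbb E_P[Z_1]\le\{(1-\varepsilon)^{-2\gamma}+o(1)\}\Psi(D_p),\qquad M/K\le e^{-\varepsilon L/3}\,\Psi(D_p).$$

If $p=2$, then also $(\mathbb E_P[S_1^2]/K)^{1/2}\le e^{-\varepsilon L/3}\,\Psi(D_2)$.

*Proof.* By Lemma 3.1(b),

$$\int_0^1A_{s,m}^2\,x^{s-1}dx=\frac1s\prod_{i=1}^m(1+s/i)^{-2}.$$

Replacing $s$ by $\gamma$ changes the logarithm of the right side by $O(N^{-1}\log N)$. The integral is therefore asymptotic to $\Gamma(\gamma)\Gamma(\gamma+1)m^{-2\gamma}$.

Split the integral defining $\mathbb E_P[Z_1]$ at a small fixed $x_1>0$. Below $x_1$, use (4.1) and $x^{\gamma-1}\le x^{s-1}$. Above $x_1$, use $q_{s,m}\le e^{-x_1\sqrt m}$. Since $x_1$ is arbitrary, $\mathbb E_P[Z_1]\le(1+o(1))\Psi(2m)$. The first claim follows because $2m\sim(1-\varepsilon)D_p$.

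The degree $d$ of $q_{s,m}$ satisfies $pNI(d/N)\le(1-\varepsilon)L$. Lemma 4.1(a) gives $M\le C\sqrt L\,e^{(1-\varepsilon)L}$. If $p=2$, Lemma 4.1(b), the bounds on $h$, and $q_{s,m}^2\le q_{s,m}$ give $\mathbb E_P[S_1^2]\le Ce^{(1-\varepsilon)L}\,\mathbb E_P[Z_1]$. The remaining claims follow from (4.2). ∎

### 4.3 Hiding Strata That Have No Overlap

For the lower bounds, I move mass to the boundary of the simplex while barely changing the law of the data. Closeness in total variation is not enough here, because a set-estimator may be extremely wide on rare samples. I therefore control the likelihood ratio at every sample point.

Write $\|\rho\|$ for the total variation norm of a signed measure.

**Lemma 4.3 (Effect of Matching Moments).** Let $\rho$ be a signed measure on $[0,1]$ that annihilates polynomials of degree at most $d$, where $d<N$ is an integer. Then, for every $j$,

$$\Big|\int B_j\,d\rho\Big|\le2(1+\log N)\,e^{-NI(d/N)}\,\|\rho\|.$$

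*Proof.* Write $f(\vartheta)=B_j(\frac{1-\cos\vartheta}2)=\sum_{|k|\le N}\hat f_ke^{\mathrm ik\vartheta}$, and choose $\eta$ with $\tanh\eta=d/N$. Since $|B_j(x)|\le(|x|+|1-x|)^N$, we have $|f(\vartheta-\mathrm i\eta)|\le\cosh^N\eta$.

The sum $\sum_{k>d}\hat f_ke^{\mathrm ik\vartheta}$ is the normalized convolution of $f(\cdot-\mathrm i\eta)$ with $\sum_{k=d+1}^Ne^{-k\eta}e^{\mathrm ik\vartheta}$. By summation by parts, this kernel is bounded on $[-\pi,\pi]$ by $e^{-d\eta}\min\{N,\pi/|\vartheta|\}$, whose average is $e^{-d\eta}(1+\log N)$. The terms with $k<-d$ give the complex conjugate.

The terms with $|k|\le d$ form a polynomial in $x$ of degree at most $d$, which $\rho$ annihilates. Finally, $e^{-d\eta}\cosh^N\eta=e^{-NI(d/N)}$ by (4.3). ∎

For a measure $\sigma$ on types, let $[\sigma]$ be the induced measure on the data of one stratum. At the type $(\lambda^w(x,u),F)$, the data have law

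$$\sum_{j=0}^NB_j(x)\,\mathsf O^w_j(u,F),\tag{4.4}$$

where $\mathsf O_j^w(u,F)$ is their conditional law given $j$ units in state $w$. This conditional law does not depend on $x$.

**Lemma 4.4 (Hidden Boundary Mass).** Suppose Assumption 4.1 holds, and fix $p\in\{1,2\}$ and $\varepsilon\in(0,1/4)$. For large $N$, there are a distribution $P'$ and a function $\omega\ge0$ on types such that

1. $P'\ge\omega P$ and $K\int\omega^p\,dP\to0$;
2. $\big|[P']-[P]\big|\le[\omega P]$ as measures;
3. $v:=\sum_w|\kappa_w|P'\{\lambda_w=0\}\ge\{(1-4\varepsilon)(1+\varepsilon)^{-2\gamma}-o(1)\}\,\Psi(D_p)$.

*Proof.* **Step 1: a localized perturbation on $[0,1]$.** Put $\zeta=\varepsilon\delta_0/\{4(\gamma+b+2)\}$. Fix an integer $r>\gamma$ with $r\zeta/2\ge3+(\gamma+b+2)/\gamma$. With $l=\lceil\sqrt N\rceil$, define a power of the Fejér kernel by

$$\phi(\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^{2r}.$$

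This is a polynomial of degree at most $r\sqrt N$. It satisfies $\phi(0)=1$ and $0\le\phi(x)\le\min\{1,(Nx)^{-r}\}$ on $[0,1]$.

Let $d=\lceil(1+\varepsilon)D_p\rceil$ and $m=\lceil(d+r\sqrt N)/2\rceil$, so that $2m\sim(1+\varepsilon)D_p$ by (4.2). Take $Q$ from Lemma 3.1(a), matching $2m$ moments of $R_*$, and set

$$\rho=\phi\cdot(Q-R_*).$$

Then $\rho$ annihilates polynomials of degree at most $d$, and $\|\rho\|\le2\int\phi\,dR_*\le CN^{-\gamma}$. If $d\ge N$, then $\int B_j\,d\rho=0$. Otherwise $D_p<N$, and so $NI(d/N)\ge(1+\varepsilon)L/p$. By Lemma 4.3, in both cases

$$\Big|\int B_j\,d\rho\Big|\le C(\log N)\,N^{-\gamma}e^{-(1+\varepsilon)L/p}.\tag{4.5}$$

**Step 2: a pointwise bound.** Consider $x$ in the middle half of $[\frac j{N+1},\frac{j+1}{N+1}]$. There, $j$ is a mode of $\mathrm{Binomial}(N,x)$. Markov's inequality puts mass at least $1/2$ on $\{0,\dots,2j+1\}$, so $B_j(x)\ge1/(4j+4)$. Also,

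$$x^{\gamma-1}\ge(4N+4)^{-\gamma}\,\frac{N+1}{j+1},\qquad (1-x)^{b-1}\ge(1-x)^b\ge(4j+4)^{-b}.$$

Therefore

$$\int_0^{(j+1)/(N+1)}B_j\,dR_*\ge C^{-1}N^{-\gamma}(j+1)^{-b-2}.\tag{4.6}$$

Define $\omega_0(x)=e^{-L/p}K^{-2\zeta\gamma}\,\mathbb I\{Nx\le K^\zeta\}+K^{-2}$. I claim that

$$\max_j\ \frac{|\int B_j\,d\rho|}{\int B_j\,\omega_0\,dR_*}\to0.\tag{4.7}$$

Suppose first that $j+1\le K^\zeta$. Since $e^{-\varepsilon L/p}\le K^{-2\zeta(\gamma+b+2)}$, inequalities (4.5) and (4.6) bound the ratio by $C(\log N)K^{-\zeta(b+2)}$.

Suppose next that $j+1>K^\zeta$. The numerator is at most $2\sup_x B_j(x)\phi(x)$. If $Nx\le K^{\zeta/2}$, then $B_j(x)\le(eNx/j)^j\le2^{1-K^\zeta}$ for large $N$. Otherwise, $\phi(x)\le K^{-r\zeta/2}$. The numerator is thus eventually at most $2K^{-r\zeta/2}$. By (4.6), the denominator is at least $C^{-1}K^{-2-(\gamma+b+2)/\gamma}$. The ratio is at most $C/K$, proving (4.7).

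**Step 3: lifting to types.** Fix $x_1\in(0,1/4)$ so small that, for all $w\in\mathbb W_*$,

$$U_w\{\min_iu_i<2x_1\}\le\varepsilon/H^2,\qquad h(\lambda^w(0,u),F)\le(1+\varepsilon)\,h(\lambda^w(x,u),F)\ \text{ for }x\le x_1 .$$

Put $g_w(u,F)=(1-3\varepsilon)\,h(\lambda^w(0,u),F)\,\mathbb I\{\min_iu_i\ge2x_1\}$. Let $\nu_w$ be the image of $g_w(u,F)\,\rho(dx)\,U_w(du)\,\Pi(dF)$ under the map $(x,u,F)\mapsto(\lambda^w(x,u),F)$. Define

$$P'=P+\sum_{w\in\mathbb W_*}\nu_w,\qquad\omega(\xi)=\sum_{w\in\mathbb W_*}\omega_0(\lambda_w).$$

Each $\nu_w$ has total mass zero. It equals a nonnegative measure minus the measure with density $g_w\phi(\lambda_w)$ with respect to $R\otimes\Pi$.

If $g_w>0$ and $\lambda_w\le x_1$, all other coordinates of $\lambda$ exceed $x_1$. So at any type this happens for at most one $w$, and that $w$ subtracts at most $(1-2\varepsilon)h$. The other states together subtract at most $|\mathbb W|H(Nx_1)^{-r}$, which is eventually below $\varepsilon h$. Hence $P'$ is a distribution and $P'\ge\varepsilon P$.

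Since $\sup\omega\to0$, we get $P'\ge\omega P$. Because $P\{\lambda_w\le x\}\le Cx^\gamma$ for $w\in\mathbb W_*$, we also get $K\int\omega^pdP\le C(K^{-\zeta\gamma}+K^{-1})$. This proves 1.

By (4.4), (4.7), and $g_w\le H\le H^2h$, eventually $|[\nu_w]|\le[\omega_0(\lambda_w)P]$. Summing over $w$ proves 2.

Finally, for $w\in\mathbb W_*$,

$$P'\{\lambda_w=0\}\ge Q\{0\}\iint g_w\,dU_w\,d\Pi\ge(1-4\varepsilon)\,h_w\,\Lambda_{2m}(R_*).$$

Lemma 3.1(b) gives $v\ge(1-4\varepsilon-o(1))\Psi(2m)$, which is 3. ∎

### 4.4 The Shortest Widths

**Theorem 4.1 (Shortest Unbiased Set-Estimators).** Suppose Assumptions 2.1 and 4.1 hold, and let $N\to\infty$.

(a) If $K=o(N^\gamma)$, then $\mathcal L_1(P)\sim\Omega\,\Gamma(\gamma+1)N^{-\gamma}$. Thus FPW is asymptotically shortest.

(b) If $K\ge N^{\gamma+\delta}$ for a fixed $\delta>0$, then

$$\boxed{\ \mathcal L_p(P)\sim\Omega\,\Gamma(\gamma+1)^2\Big(\frac{2}{D_p}\Big)^{2\gamma}\quad\text{for }p=1\text{ and }p=2.\ }$$

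*Proof.* Let $\sigma\ge0$ be any measure on types with $[\sigma]\le[P]$. Then $[\sigma]^{\otimes K}\le[P]^{\otimes K}$. Since $V\ge0$, Lemma 2.1 gives

$$\mathbb E_P[V]\ge\int\mathbb E_{\boldsymbol\xi}[V]\,d\sigma^{\otimes K}\ge\|\sigma\|^{K-1}\sum_w|\kappa_w|\,\sigma\{\lambda_w=0\}.\tag{4.8}$$

*Part (a).* Choose $x_0$ with $Nx_0\to\infty$ and $Kx_0^\gamma\to0$. For $w\in\mathbb W_*$, let $E_w$ be the set of types for which $w$ is the only member of $\mathbb W_*$ with $\lambda_w\le x_0$. Construct $\sigma$ from $P$ as follows:

- Keep the types with $\lambda_w>x_0$ for all $w\in\mathbb W_*$.
- Move each $(\lambda^w(x,u),F)\in E_w$ to $(\lambda^w(0,u),F)$, multiplying its mass by $(1-x)^N$.
- Discard all other types.

The term $j=0$ in (4.4) shows that $[\sigma]\le[P]$. Moreover, $\|\sigma\|\ge1-Cx_0^\gamma=1-o(1/K)$. Outside $E_w$, either $x>x_0$ or $\min_iu_i\le2x_0$. Each event contributes $o(N^{-\gamma})$ to $\mathbb E_P[(1-\lambda_w)^N]$, because $h\le H$ and $x,u$ are independent under $R$. The right side of (4.8) is therefore asymptotic to the expected width of FPW.

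*Part (b), upper bounds.* Use the polynomial of Lemma 4.2. For $p=1$, apply Proposition 3.1. For $p=2$, apply (3.1) with $V=\max\{\bar Z,0\}$, for which

$$\mathbb E_P[V^2]\le(\mathbb E_P[Z_1])^2+\mathbb E_P[S_1^2]/K.$$

In both cases, $\mathcal L_p(P)\le\{(1-\varepsilon)^{-2\gamma}+o(1)\}\Psi(D_p)$.

*Part (b), lower bounds.* Take $P'$, $\omega$, and $v$ from Lemma 4.4. For $p=1$, the measure $\sigma=P'-\omega P$ is nonnegative, has mass $1-o(1/K)$, and satisfies $[\sigma]\le[P]$. It has the same boundary mass as $P'$. By (4.8), $\mathbb E_P[V]\ge(1-o(1))v$.

For $p=2$, the density $f=d[P']/d[P]$ satisfies $|f-1|\le\mathbb E_P[\omega\mid\text{data}]$. Hence $\mathbb E_P[f^2]\le1+\int\omega^2dP=1+o(1/K)$. The likelihood ratio $f_K$ of all $K$ strata therefore satisfies

$$\mathbb E_P[f_K^2]\to1.\tag{4.9}$$

By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$v\le\mathbb E_{P'}[V]=\mathbb E_P[f_KV]\le(1+o(1))(\mathbb E_P[V^2])^{1/2}.$$

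None of these error terms depends on the set-estimator. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 4.2 (Two Thresholds).** In part (b), if $\log K=o(N)$, then $D_p^2\sim2NL/p$, so that $\mathcal L_2(P)/\mathcal L_1(P)\to2^\gamma$. In general, $D_p\sim N$ if and only if $\liminf N^{-1}\log K\ge p\log2$, because $I(1)=\log2$. This gives the thresholds $2^N$ and $4^N$ on the exponential scale.

**Example 4.1 (Uniform Propensity Scores, Continued).** For the ATE with $\lambda_1$ uniform and independent of $F$, we have $\gamma=1$ and $\Omega=2$. FPW has expected width asymptotic to $2/N$. If $K\ge N^{1+\delta}$ and $\log K=o(N)$, then

$$\mathcal L_1(P)\sim\frac4{N\log(K/N)},\qquad\mathcal L_2(P)\sim\frac8{N\log(K/N)}.$$

The common floor is $8/N^2$.

**Remark 4.3 (Scope).** Theorem 4.1 leaves open the transition window around $K=N^\gamma$, and it treats only strata of equal size. It compares widths under $P$ and does not claim that FPW is dominated at every fixed $\boldsymbol\xi$. The set-estimators attaining part (b) are always unbiased, but they are tuned to $P$. The product $V_q$ can also be highly variable. For applications, the interval in the next section is the more natural procedure.

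## 5. Finite-Sample Confidence Intervals of Shortest Length

Let $K\ge2$ and $\alpha\in(0,1)$. Let $\mathcal Q$ consist of $(1-x)^N$ and all $q_{s,m}$ of degree at most $N$ with $s\in\{1/N,2/N,\dots,N\}$. Then $|\mathcal Q|\le N^3+1$. Put $\ell=\log(8|\mathcal Q|/\alpha)$ and

$$\widehat\sigma^2=\frac1{K^2}\sum_k\ \sum_{w:\,J_{w,k}>0}\frac{\kappa_w^2}{J_{w,k}}.$$

**Definition 5.1 (Adaptive PPW Interval).** For each $q\in\mathcal Q$, form the quantities of Definition 3.1 using $q$ for every treatment state, and let

$$r_q=\sqrt{\frac{2\ell\sum_kS_k^2}{K(K-1)}}+\frac{5M\ell}{K-1}.$$

The interval $\widehat{\mathcal C}$ is the set of real $t$ such that

$$|t-\widehat\theta_q|\le\bar Z/2+r_q+\widehat\sigma\sqrt{\log(4/\alpha)/2}\quad\text{for every }q\in\mathcal Q.$$

I use the empirical Bernstein inequality of Maurer and Pontil (2009, Theorem 11). Let $T_1,\dots,T_K$ be independent, not necessarily identically distributed, with values in $[-M,M]$ and sample variance $\widehat s^{\,2}$. Then, with probability at least $1-2e^{-\ell}$,

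$$\bar T\le\mathbb E[\bar T]+\sqrt{2\ell\,\widehat s^{\,2}/K}+\frac{14M\ell}{3(K-1)}.\tag{5.1}$$

**Theorem 5.1 (Shortest Honest Intervals).** Under Assumption 2.1, $\widehat{\mathcal C}$ is honest for every $N$ and every $K\ge2$. Suppose also that Assumption 4.1 holds, that $N\to\infty$, and that $K\ge N^{\max\{\gamma,\,2\gamma-1\}+\delta}$. Then

$$\mathbb E_P|\widehat{\mathcal C}|\le(1+o(1))\,\Psi(D_2),$$

while every honest interval satisfies $\mathbb E_P|\mathcal C|\ge(1-\alpha-o(1))\,\Psi(D_2)$.

*Proof.* *Coverage.* Let $\widetilde Y_{w,k}$ equal $\bar Y_{w,k}$ if $J_{w,k}>0$, and $\mu_{w,k}$ otherwise. Then $\widehat\theta_q-\theta=\mathcal E-\bar X$, where

$$\mathcal E=\frac1K\sum_{k,w}\kappa_w(\widetilde Y_{w,k}-\mu_{w,k}),\qquad X_k=\sum_w\kappa_w\,c(J_{w,k})\big(\widetilde Y_{w,k}-\tfrac12\big).$$

The term $\mathcal E$ does not depend on $q$. Conditionally on the treatments, Hoeffding's inequality gives $|\mathcal E|\le\widehat\sigma\sqrt{\log(4/\alpha)/2}$ with probability at least $1-\alpha/2$.

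For either sign, the variables $T_k=\pm X_k-Z_k/2$ are independent and have nonpositive means. They satisfy $|T_k|\le S_k\le M$, so their sample variance is at most $\sum_kS_k^2/(K-1)$. By (5.1) and a union bound, with probability at least $1-\alpha/2$ we have $|\bar X|\le\bar Z/2+r_q$ for all $q\in\mathcal Q$. This proves honesty.

*Upper bound.* For large $N$, the set $\mathcal Q$ contains a polynomial $q$ as in Lemma 4.2 with $p=2$. Since $\ell=O(L)$, that lemma gives

$$\mathbb E_P[\max\{\bar Z,0\}+2r_q]\le\{(1-\varepsilon)^{-2\gamma}+o(1)\}\Psi(D_2).$$

For $J\sim\mathrm{Binomial}(N,x)$, we have $\mathbb E[\mathbb I\{J>0\}/J]\le\mathbb E[2/(J+1)]\le2\min\{1,1/(Nx)\}$. Hence $\mathbb E_P[\widehat\sigma^2]\le CK^{-1}N^{-\min\{\gamma,1\}}\log N$. By (4.2),

$$\frac{\mathbb E_P[\widehat\sigma^2]}{\Psi(D_2)^2}\le\frac{C\,N^{\max\{\gamma,\,2\gamma-1\}}(\log K)^{2\gamma+1}}{K}\to0.$$

Letting $\varepsilon\downarrow0$ gives the upper bound.

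*Lower bound.* Take $P'$ and $v$ from Lemma 4.4 with $p=2$. Under $P'$, the variable $\Delta(\boldsymbol\xi)$ has mean $v$ and variance at most $Cv/K$, which is $o(v^2)$ by (4.2). Lemma 2.1 then gives

$$\mathbb E_{P'}[\min\{|\mathcal C|,v\}]\ge(1-\alpha-o(1))\,v .$$

By (4.9), the total variation distance between the laws of the data under $P$ and $P'$ tends to zero. The same bound therefore holds under $P$. Let $\varepsilon\downarrow0$. ∎

**Remark 5.1.** The factor $1-\alpha$ can be attained by randomization. Compute $\widehat{\mathcal C}$ at a level $\alpha'<\alpha$, and replace it by the empty set with probability $1-(1-\alpha)/(1-\alpha')$. The result is honest. Since $\alpha'$ is arbitrary, the infimum of $\mathbb E_P|\mathcal C|$ over honest intervals is asymptotic to $(1-\alpha)\Psi(D_2)$.

**Remark 5.2.** A relevant inverse propensity score has infinite mean exactly when $\gamma\le1$. In that case, Theorems 4.1(b) and 5.1 require the same growth of $K$. For $\gamma>1$, the stronger condition in Theorem 5.1 ensures that $\Psi(D_2)$ dominates the ordinary sampling error $(KN)^{-1/2}$.
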